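# Simultaneous Functional Quantile Regression from a Few Points per Curve: Identification and Minimax Rates for Full-Rank Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study functional linear quantile regression when each covariate curve is measured with error at a fixed number $N$ of uniform random times, and the distribution of the curves is unknown. For every $N$, identification can fail if the model is imposed only on a compact interval of quantile levels, or if the bivariate slope has rank two. Suppose instead that the model holds at all levels and that the slope has full rank as an integral kernel, which is a generic property. Under moment and nondegeneracy conditions, six points per curve then identify the slope among full-rank slopes, and eight identify it among all slopes. We also construct a spectral estimator that uses four points per curve. With independent symmetric principal component scores, and under smoothness, eigenvalue spacing and source conditions, its squared error on interior levels is $O_p(n^{-s/(s+2\alpha+2\zeta)})$. Here $s\ge3$ is the smoothness in the quantile level, and $\alpha>1$ and $\zeta>s+1$ are the decay exponents of the eigenvalues and the slope coefficients. This polynomial rate is minimax optimal over that class for every fixed $N\ge4$.

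*Key words and phrases:* Identification; Measurement Error; Minimax Rate; Non-crossing Quantiles; Sparse Functional Data.

## 1. Introduction

Let $Y$ be a scalar response and $X$ a random curve in $L^2[0,1]$. The simultaneous functional quantile regression model states that

$$Q_Y(u\mid X)=c(u)+\int_0^1X(t)\beta(t,u)\,dt,\qquad u\in(0,1).\tag{1.1}$$

In longitudinal studies the curve itself is not available. Each of $n$ independent subjects supplies only a copy of

$$Y,\qquad (T_l,W_l),\quad W_l=X(T_l)+\varepsilon_l,\quad l=1,\dots,N,\tag{1.2}$$

where $N$ does not grow with $n$.

This design creates two difficulties. First, the check loss is nonlinear in the unobserved integral, so the covariance calculations used in mean regression do not apply. Second, the unobserved part of the curve blurs the conditional distribution of $Y$. Removing a Gaussian blur ordinarily permits only logarithmic rates (Fan, 1991), and here the blur is unknown.

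Hu et al. (2024) proposed treating $\beta(t,u)$ as a single surface with non-crossing quantiles, and left sparse observations for future work. In this paper, we show that the simultaneous viewpoint can overcome both difficulties. Regard $\beta$ as the kernel of an integral operator. If that operator has full rank, the first three conditional moments of $Y$ determine a self-adjoint operator whose spectral decomposition contains the whole surface. Non-crossing then matches the spectrum to the quantile levels.

Under moment and nondegeneracy conditions, this identifies a full-rank slope from six or eight points per curve (Theorem 1). Neither the modelling of all levels nor the rank condition can simply be dropped (Theorem 2). With independent symmetric scores, smoothness and a quantitative rank condition, we obtain the exact minimax rate, which is polynomial (Theorem 3).

Model (1.1) goes back to Cardot et al. (2005). Kato (2012) obtained minimax rates for error-free curves on increasingly dense grids. Li et al. (2022) allowed errors, with finitely many principal components and a growing number of points per curve. Zhou, Lai and Kong treat sparse longitudinal responses and covariates by a surrogate least squares iteration. For mean regression, sparse designs were studied by Yao et al. (2005), and minimax rates were obtained by Yan and Yao (2026). We know of no earlier identification theorem or optimal rate for (1.1) with fixed $N$ and an unknown covariate distribution.

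Several ingredients come from other problems. Wei and Carroll (2009) and Hausman et al. (2021) model all quantile levels to correct for measurement error with vector covariates. Chaganty and Liang (2013) recover finite mixtures of regressions from three conditional moments by tensor decomposition; see also Anandkumar et al. (2014). Our identification argument is a continuous-spectrum counterpart of theirs. Identification through injective operators and spectral decompositions appears in Hu and Schennach (2008). Our nodes and weights are computed as in Gaussian quadrature (Golub and Welsch, 1969).

Section 2 defines the estimator and Section 3 states the theorems. Section 4 gives two consequences, and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Proposed Method

### 2.1 Estimation Procedure

Write $X=\mu+\sum_j\xi_j\phi_j$, where the functional principal components (FPCs) $\phi_j$ form an orthonormal basis and $\kappa_j=E\xi_j^2$. Put

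$$\beta_j(u)=\langle\beta(\cdot,u),\phi_j\rangle,\qquad q(u)=c(u)+\langle\mu,\beta(\cdot,u)\rangle .$$

Since quantiles do not cross, $q(u)=E\,Q_Y(u\mid X)$ is nondecreasing. Since (1.1) holds at all levels,

$$E(Y^p\mid X)=\int_0^1\Big\{q(u)+\sum_j\xi_j\beta_j(u)\Big\}^pdu.\tag{2.1}$$

Suppose that the scores are independent and symmetric. Let $v_{ij}=2\kappa_i\kappa_j$ for $i\ne j$, and $v_{jj}=\operatorname{Var}(\xi_j^2)$. Expanding (2.1) gives

$$E(Y\xi_j)=\kappa_j\!\int\!\beta_j,\quad \operatorname{Cov}(Y^2,\xi_i\xi_j)=v_{ij}\!\int\!\beta_i\beta_j,\quad \operatorname{Cov}(Y^3,\xi_i\xi_j)=3v_{ij}\!\int\! q\beta_i\beta_j.\tag{2.2}$$

Set $\psi_j=j^\zeta\beta_j$, with $\zeta$ as in Section 3. This scaling cancels from the final estimator. For $i,j\le m$, define

$$b_j=\int\psi_j,\qquad G_{ij}=\int\psi_i\psi_j,\qquad A_{ij}=\int q\,\psi_i\psi_j .$$

The matrix $G^{-1}A$ represents multiplication by $q$, compressed to the span of $\psi_1,\dots,\psi_m$. If these spans exhaust $L^2(0,1)$, its spectral measure approximates the distribution of $q(U)$ for uniform $U$. The quantile function of that distribution is $q$.

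### 2.2 Computation

Split the subjects into two halves.

**Step 1.** Let $\Pi$ be the projection onto polynomials of degree less than $M$, with orthonormal basis $\pi_1,\dots,\pi_M$. Put $V_l=W_l\sum_i\pi_i(T_l)\pi_i$. On the first half, let $\tilde\mu$ be the average of $V_1$. Let $\tilde\Sigma$ be the symmetrized average of $V_1\otimes V_2$, minus $\tilde\mu\otimes\tilde\mu$. Denote its leading eigenfunctions by $\tilde\phi_1,\dots,\tilde\phi_m$.

**Step 2.** Put

$$Z_{jl}=W_l\tilde\phi_j(T_l)-\langle\tilde\mu,\tilde\phi_j\rangle,\qquad S_{ij}=(Z_{i1}Z_{j2}+Z_{j1}Z_{i2})/2 .$$

Write $\mathbb P_n$ and $\widehat{\operatorname{Cov}}$ for the average and the unbiased sample covariance on the second half. Let $\hat\kappa_j=\mathbb P_nS_{jj}$, let $\hat v_{ij}=2\hat\kappa_i\hat\kappa_j$ for $i\ne j$, and let $\hat v_{jj}=\mathbb P_n\prod_{l\le4}Z_{jl}-\hat\kappa_j^2$. Following (2.2), set

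$$\hat b_j=\frac{j^\zeta\,\mathbb P_n(YZ_{j1})}{\hat\kappa_j},\quad \hat G_{ij}=\frac{(ij)^\zeta\,\widehat{\operatorname{Cov}}(Y^2,S_{ij})}{\hat v_{ij}},\quad \hat A_{ij}=\frac{(ij)^\zeta\,\widehat{\operatorname{Cov}}(Y^3,S_{ij})}{3\hat v_{ij}} .$$

**Step 3.** Solve $\hat Az_i=y_i\hat Gz_i$ with $z_i^{\rm T}\hat Gz_j=1\{i=j\}$. Put

$$w_i=\hat b^{\rm T}z_i,\qquad \gamma_i=\sum_{j\le m}j^{-\zeta}(\hat Gz_i)_j\,\tilde\phi_j .$$

**Step 4.** Let $K$ be a real even Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. With $K_k(y)=kK(ky)$, define

$$\hat f(y)=\sum_iw_i^2K_k(y-y_i),\qquad \hat B(y)=\frac{\sum_iw_i\gamma_iK_k(y-y_i)}{\hat f(y)} .$$

The estimators are

$$\hat q(u)=\inf\Big\{y:\int_{-\infty}^y\hat f\ge u\Big\},\qquad \hat\beta(\cdot,u)=\hat B\{\hat q(u)\}.\tag{2.3}$$

They are set to zero wherever a step is undefined.

### 2.3 Tuning Parameter Selection

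In terms of the exponents in Section 3, put $a=\alpha+\zeta$ and $\epsilon=1/(4a+2)$. We use

$$k=\lceil n^{1/(2s+4a)}\rceil,\qquad m=\lceil k^{1+\epsilon}\rceil,\qquad M=\lceil mk^{\epsilon}\rceil.\tag{2.4}$$

## 3. Theoretical Results

Identification requires only the following two conditions, in which $L$ is a constant.

**(A1)** Given $(X,Y)$, the pairs $(T_l,\varepsilon_l)$ are independent and $T_l$ is uniform on $[0,1]$. Also, $E(\varepsilon_l\mid X,Y,T_l)=0$ and $E(\varepsilon_l^2\mid X,Y,T_l)\le L$.

**(A2)** $E\|X\|^8<\infty$ and $\int_0^1\{c(u)^4+\|\beta(\cdot,u)\|^4\}du<\infty$. In some orthonormal basis, for every $m$, the first $m$ coordinates of $X$ have a conditional density given the others.

We say that $\beta$ has **full rank** if the functions $g_h(u)=\langle h,\beta(\cdot,u)\rangle$, $h\in L^2[0,1]$, are dense in $L^2\{(1+q^2)du\}$. For bounded $q$, this says that $g\mapsto\int\beta(\cdot,u)g(u)du$ is injective on $L^2(0,1)$.

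**Theorem 1.** *Suppose that two models (1.1), with coefficients $(c,\beta)$ and $(c^*,\beta^*)$, satisfy A1–A2 and give the same distribution to (1.2). Their curve and error distributions may differ. Let $\beta$ have full rank. If either*

1. *$N\ge6$ and $\beta^*$ has full rank, or*
2. *$N\ge8$,*

*then $c=c^*$ and $\beta=\beta^*$ almost everywhere.*

**Remark 1.** For every $s$, the slopes with an injective operator form a dense $G_\delta$ subset of $C^s([0,1];L^2)$; see Section S1. No independence or symmetry of the scores is assumed in Theorem 1.

The next theorem shows that additional points cannot replace the structural assumptions.

**Theorem 2.** *Fix any $N$, and let the measurements be free of error.*

1. *Let $\mathscr A\subset(0,1)$ be a compact interval, possibly a single point. There is a full-rank model satisfying A1–A2 with the following property. For every sufficiently small $h\in L^2[0,1]$, another distribution of $(X,Y)$ gives the same distribution to (1.2) and satisfies (1.1) for $u\in\mathscr A$ with slope $\beta(t,u)+h(t)$.*
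2. *There are two models satisfying (1.1) at all levels and A1–A2, with different slopes of rank two, that give the same distribution to (1.2).*

For the rate of convergence, fix $\alpha>1$, an integer $s\ge3$, a number $\zeta>s+1$, and an integer $r\ge(4a+2)(s+2a)$, where $a=\alpha+\zeta$. Let $H^r$ denote the $L^2$ Sobolev space.

**(A3)** The scores are independent and symmetric, with $E\xi_j^{10}\le L\kappa_j^5$ and $\operatorname{Var}(\xi_j^2)\ge\kappa_j^2/L$. The eigenvalues satisfy $j^{-\alpha}/L\le\kappa_j\le Lj^{-\alpha}$ and $\kappa_j-\kappa_{j+1}\ge j^{-\alpha-1}/L$. Moreover, $\|\mu\|_\infty\le L$, $\|\phi_j\|_\infty\le L$ and $\|\phi_j\|_{H^r}\le Lj^r$.

**(A4)** The maps $q$ and $u\mapsto\beta(\cdot,u)\in L^2$ have $C^s[0,1]$ norms at most $L$, and $q'\ge1/L$.

**(A5)** For every square-summable $(g_j)$,
$$L^{-1}\sum_j g_j^2\le\Big\|\sum_j g_j\psi_j\Big\|^2\le L\sum_j g_j^2 .$$
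Every $\Phi\in H^r(\mathbb R)$ has an expansion $\Phi\circ q=\sum_jg_j(\Phi)\psi_j$ with $\sum_jj^{2r}g_j(\Phi)^2\le L\|\Phi\|_{H^r}^2$.

The eigenvalue conditions are those of Kato (2012). A5 is a quantitative form of full rank. Its first part makes the singular values of $\beta$ of order $j^{-\zeta}$. Its second part is a source condition, requiring the leading $\beta_j$ to approximate smooth functions of $q$ well. Both parts hold if $\psi_j=\Psi_j\circ q$ for a sufficiently regular wavelet basis $(\Psi_j)$ on the range of $q$.

Let $\mathcal F$ be the class of distributions satisfying (1.1), A1 and A3–A5. The mean, FPCs, score distributions and error distributions are all unknown. Let $\mathscr A\subset(0,1)$ be a compact interval of positive length, and put

$$\Omega=[0,1]\times\mathscr A,\qquad r_n=n^{-s/(s+2\alpha+2\zeta)} .$$

**Theorem 3.**

1. *If $N\ge4$, the estimators (2.3) with tuning (2.4) satisfy*
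$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathcal F}P\Big\{\|\hat\beta-\beta\|^2_{L^2(\Omega)}+\|\hat q-q\|^2_{L^2(\mathscr A)}>Cr_n\Big\}=0 .$$
2. *Let $L$ be sufficiently large. For every fixed $N\ge1$ there is $c_0>0$ such that*
$$\liminf_{n\to\infty}\inf_{\bar\beta}\sup_{\mathcal F}P\Big\{\|\bar\beta-\beta\|^2_{L^2(\Omega)}\ge c_0r_n\Big\}\ge c_0,$$
*where the infimum is over all estimators. This bound already holds for one known distribution of $X$ and standard normal errors.*

**Remark 2.** Thus $r_n$ is the minimax rate for every fixed $N\ge4$. Neither further measurements nor features of $Y$ beyond its first three powers improve the exponent. For comparison, the rate of Kato (2012) for densely observed curves, over a related class, is $n^{-(2\zeta-1)/(\alpha+2\zeta)}$. A larger $\zeta$ improves that rate but worsens $r_n$. In the sparse design, the small coefficients $\beta_j$ carry the information that separates neighbouring levels.

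## 4. Applications

### 4.1 Conditional Quantile Functions

Put $\hat Q(u\mid x)=\hat q(u)+\langle x-\tilde\mu,\hat\beta(\cdot,u)\rangle$. Since $\hat\beta(\cdot,u)$ lies in the range of $\Pi$,

$$\hat Q-Q_Y=\hat q-q+\langle x-\mu,\hat\beta-\beta\rangle+\langle\Pi\mu-\tilde\mu,\hat\beta\rangle .$$

Here $\|\Pi\mu-\tilde\mu\|^2=O_p(M/n)=o_p(r_n)$. Under the conditions of Theorem 3(1), the squared $L^2(\mathscr A)$ error is therefore at most $(1+\|x\|^2)O_p(r_n)$, simultaneously for all $x$.

### 4.2 Responses Measured with Error

Suppose that $Y+e$ is recorded instead of $Y$, where $e$ is independent of all other variables, $Ee=0$ and $Ee^{10}\le L$. The first three conditional moments change only by affine functions of $X$, and (2.2) is unchanged. The bound (S.1) below also remains valid. Hence Theorem 3(1) holds for the same estimator, without knowledge of the distribution of $e$.

## 5. Conclusions and Discussion

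With sparse curves, modelling all quantile levels together can decide whether the slope is identified at all. Under A1–A2 a full-rank slope is determined by a bounded number of points per curve. Over $\mathcal F$ it can be estimated at a polynomial rate, even with Gaussian errors.

We do not claim that six, eight and four are the smallest possible numbers of points. Theorem 3 needs independent symmetric scores and a source condition of high order, and Remark 1 does not assert that this condition is generic. The tuning (2.4) is not adaptive. Finally, full rank excludes nondegenerate Gaussian curves, for which non-crossing already forces $\beta$ to be constant in $u$.

## Supplementary Materials

Throughout, $C$ denotes a constant that does not depend on $n$.

### S1. Proof of Theorem 1 and Remark 1

First, a continuous polynomial $R$ on $L^2$ with $R(X)=0$ almost surely is identically zero. Indeed, let $P_m$ project onto the first $m$ coordinates in A2. A nonzero polynomial on $\mathbb R^m$ has a null zero set. Hence, almost surely, $R\{P_mx+(I-P_m)X\}=0$ for all $x$. Now let $m\to\infty$.

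*Conditional moments.* Let $p_0=3$ in case 1 and $p_0=4$ in case 2. By A1,

$$E\Big\{Y^p\prod_{l\le j}W_lh_l(T_l)\Big\}=E\Big\{Y^p\prod_{l\le j}\langle X,h_l\rangle\Big\}.$$

The two models therefore share $E(Y^pX^{\otimes j})$ for $p,j\le p_0$, and $E(X^{\otimes j})$ for $j\le2p_0$. These tensors exist by A2.

For $p\le p_0$, let $m_p(x)=\int\{c(u)+\langle x,\beta(\cdot,u)\rangle\}^pdu$. This is a polynomial of degree at most $p$ with Hilbert–Schmidt coefficients, and $m_p(X)=E(Y^p\mid X)$. For $R=m_p-m_p^*$,

$$E(m_pR)=E(Y^pR)=E^*(Y^pR)=E^*(m_p^*R)=E(m_p^*R).$$

Thus $ER(X)^2=0$, so $m_p\equiv m_p^*$. Evaluate at $\mu+h$ and polarize. Every product of at most $p_0$ factors chosen from $q$ and the $g_h$ then has the same integral as its starred version.

*An isometry.* Equality of second moments and full rank show that $g_h\mapsto g_h^*$ extends to an isometry $J$ of $L^2(0,1)$ into itself. Equality of first moments gives $\langle J1,1\rangle=1$, so $J1=1$.

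Equality of third moments shows that $J(qg_h)$ is the projection of $q^*g_h^*$ onto the range of $J$. In case 1 that range is the whole space. In case 2, fourth moments give $\|q^*g_h^*\|=\|qg_h\|$, so the projection loses no norm. In both cases,

$$J(qg_h)=q^*Jg_h .$$

Fix a nonreal $z$. By full rank, complex combinations $g_n$ of the $g_h$ converge to $(q-z)^{-1}$ in $L^2\{(1+q^2)du\}$. Then $(q^*-z)Jg_n=J\{(q-z)g_n\}\to1$, so $J(q-z)^{-1}=(q^*-z)^{-1}$. The functions $y\mapsto(y-z)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. Consequently,

$$J(\Phi\circ q)=\Phi\circ q^*\qquad\text{for all }\Phi\in C_0(\mathbb R).$$

Taking inner products with $1=J1$ shows that $q(U)$ and $q^*(U)$ have the same distribution. Both functions are nondecreasing, so $q=q^*$ almost everywhere.

Suppose that $q$ were constant on an interval. The nondecreasing function $Q_Y(\cdot\mid X)$, whose mean is $q$, would be almost surely constant there. By the first paragraph, so would every $g_h$, contradicting full rank. Hence $q$ is strictly increasing, and the functions $\Phi\circ q$ are dense in $L^2(0,1)$. Therefore $J$ is the identity, which gives $\beta=\beta^*$ and then $c=c^*$. ∎

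*Remark 1.* Fix a polynomial $g$ and $\eta>0$. The set of $\beta$ with $\|g_h-g\|<\eta$ for some $h$ is open. It is also dense: for any $\beta$ and $\delta>0$, it contains $\beta+\delta\phi_j\otimes g$ for large $j$, as $h=\phi_j/\delta$ shows. Intersect over rational $g$ and $\eta$, and apply Baire's theorem. ∎

### S2. Proof of Theorem 2

Take a uniformly bounded orthonormal basis in which $\phi_1,\dots,\phi_{N+1}$ are normalized indicators of disjoint intervals. Let $X=\sum_j\xi_j\phi_j$ have independent scores, with $\xi_j$ uniform on $[-j^{-2},j^{-2}]$ for $j>N+1$. Whatever the $N$ times are, at least one of $\xi_1,\dots,\xi_{N+1}$ does not enter the measurements. Call it hidden.

*Part 1.* For $j\le N+1$, let $\xi_j$ be uniform on $[-2,-1]\cup[1,2]$. Put $\ell(X)=\sum_{j\le N+1}4^j\xi_j$, and let $\ell_0$ be the supremum of $|\ell(X)|$. Changing the signs of any nonempty subset of these scores moves $\ell$ by at least $8$.

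Choose a smooth $c$ on $[0,1]$ with $c'>0$, with $|c|\le1$ on $\mathscr A$, and with range containing $[-2\ell_0-5,2\ell_0+5]$. For small $\delta>0$,

$$Q_Y(u\mid X)=c(u)+\ell(X)+\delta\sum_{j\ge0}(1+j)^{-4}\xi_{N+2+j}\cos(\pi ju)$$

is a full-rank model. On $|y|\le\ell_0+4$, its conditional distribution function $F(y\mid x)$ has a density that is Lipschitz and bounded below, uniformly in $x$.

Let $\chi$ be smooth, equal to one on $[-2,2]$ and supported in $[-3,3]$. Define

$$\Delta_0(x,y)=\chi\{y-\ell(x)\}\{F(y-\langle x,h\rangle\mid x)-F(y\mid x)\},$$

$$\Delta(x,y)=\sum_{\sigma\in\{\pm1\}^{N+1}}\Big(\prod_j\sigma_j\Big)\Delta_0(\sigma x,y),$$

where $\sigma x$ changes the signs of the first $N+1$ scores. The function $\Delta$ vanishes for $|y|\ge\ell_0+3$, and $|\partial_y\Delta|\le C\|h\|$. So $F+\Delta$ is a conditional distribution function when $h$ is small.

For $|y-\ell(x)|\le2$ it equals $F(y-\langle x,h\rangle\mid x)$. Its quantiles on $\mathscr A$ are therefore $Q_Y(u\mid x)+\langle x,h\rangle$. Finally, $\Delta$ is odd in the hidden score, so it disappears when that score is integrated out.

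*Part 2.* Let $p$ be an even Schwartz density whose characteristic function vanishes outside $[-1,1]$. Give $\xi_1,\dots,\xi_{N+1}$ this density, and put

$$Y=\sum_{j\le N+1}\xi_j+(2+\xi_{N+2})e .$$

Here $e$ is independent of $X$, with density either $p(x)$ or $p(x)(1+\cos5x)$. The two slopes $\sum_{j\le N+1}\phi_j(t)+\phi_{N+2}(t)Q_e(u)$ are different and have rank two.

The two characteristic functions of $e$ agree on $[-3,3]$. Condition on the times and on all scores except a hidden one. The conditional characteristic function of $Y$ vanishes for $|\omega|>1$ in both models. For $|\omega|\le1$ it involves that of $e$ only on $[-3,3]$. The observations therefore have the same distribution. ∎

### S3. Proof of Theorem 3(1)

All stochastic orders are uniform over $\mathcal F$. Let $D=\operatorname{diag}(j^a)_{j\le m}$, let $\|\cdot\|_F$ be the Frobenius norm, and put

$$\theta=k^{-s-1/2},\qquad \delta=m^{\alpha+1}Mn^{-1/2}.$$

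By (2.4) and the choice of $r$,

$$n^{-1/2}\asymp k^{-s-2a},\qquad m^{2a+1}\asymp k^{2a+3/2},\qquad k^{-r\epsilon}\le Cn^{-1/2}.$$

Also $k^sm^{a+1}\delta\asymp k^{3-\zeta+\epsilon(a+\alpha+4)}\to0$, so $m^{a+1/2}\delta=o(\theta)$.

**Lemma 1.** *With suitable signs for the $\tilde\phi_j$, which do not affect (2.3), we have $\sum_{j\le m}\|\tilde\phi_j-\phi_j\|^2=O_p(\delta^2)$ and $\|\hat b-b\|=O_p(\theta)$. Moreover,*

$$\hat G=G+\mathcal E_G+O_p(\theta),\qquad \hat A=A+\mathcal E_A+O_p(\theta)$$

*in Frobenius norm. Conditionally on the first half of the sample, outside an event of vanishing probability, each $\mathcal E\in\{\mathcal E_G,\mathcal E_A\}$ satisfies*

$$E\Big|\sum_{i,j}\mathcal E_{ij}\mathbf F_{ij}\Big|^2\le Cn^{-1}\|D\mathbf FD\|_F^2\quad\text{for every fixed matrix }\mathbf F .$$

*Proof.* Rosenthal's inequality and A3–A4 give $\sup_tE|X(t)|^{10}\le C$, $EY^{10}\le C$ and $E\langle X-\mu,h\rangle^{10}\le C\|h\|^{10}$. Let $\Sigma$ be the covariance operator of $X$. Since $E(V_l\mid X,Y)=\Pi X$, variance calculations give

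$$\|\tilde\mu-\Pi\mu\|=O_p\{(M/n)^{1/2}\},\qquad \|\tilde\Sigma-\Pi\Sigma\Pi\|_F=O_p(Mn^{-1/2}).$$

Polynomial approximation gives $\|\phi_j-\Pi\phi_j\|\le C(j/M)^r\le Cn^{-1/2}$ for $j\le m+1$. Hence

$$\sum_{j\le m+1}\|(\tilde\Sigma-\kappa_j)\phi_j\|^2=O_p(M^2/n).$$

So $\tilde\Sigma$ has an eigenvalue within $O_p(Mn^{-1/2})$ of each of $\kappa_1,\dots,\kappa_{m+1}$. By the min–max principle, its $j$th eigenvalue is at most $\kappa_j+O_p(Mn^{-1/2})$. The gaps are at least of order $m^{-\alpha-1}\gg Mn^{-1/2}$, so these are its leading eigenvalues, in order. Expanding $\phi_j$ in the eigenbasis of $\tilde\Sigma$ proves the first claim.

Now condition on the first half. Then $E(Z_{jl}\mid X,Y)=\xi_j+\Delta_j$, where

$$\Delta_j=\langle\Pi\mu-\tilde\mu,\tilde\phi_j\rangle+\langle X-\mu,\tilde\phi_j-\phi_j\rangle .$$

Let $\delta_j=|\langle\Pi\mu-\tilde\mu,\tilde\phi_j\rangle|+\|\tilde\phi_j-\phi_j\|$, so that $\sum_j\delta_j^2=O_p(\delta^2)$.

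Expand (2.1), and use $\|\beta_j\|\le Cj^{-\zeta}$ and $\sup_u\|\beta(\cdot,u)\|\le L$. For $p=2,3$ this gives

$$|\operatorname{Cov}(Y^p,\xi_j)|\le Cj^{-a},\qquad|\operatorname{Cov}(Y^p,\xi_i\xi_j)|\le C(ij)^{-a}.\tag{S.1}$$

It follows that

$$|\operatorname{Cov}(Y^p,S_{ij})-\operatorname{Cov}(Y^p,\xi_i\xi_j)|\le C(\delta_ij^{-a}+\delta_ji^{-a}+\delta_i\delta_j).$$

After multiplication by $(ij)^\zeta/v_{ij}\asymp(ij)^a$, this bias has Frobenius norm $O_p(m^{a+1/2}\delta)=O_p(\theta)$.

Define $\mathcal E_G$ and $\mathcal E_A$ as the centred sample covariances multiplied by $(ij)^\zeta/v_{ij}$ and $(ij)^\zeta/(3v_{ij})$. The functions $\tilde\phi_i\otimes\tilde\phi_j$ are orthonormal and the times are uniform. Thus, when $\|\tilde\mu\|\le C$,

$$E\Big\{(1+Y^6)\Big|\sum_{i,j}\mathbf F_{ij}S_{ij}\Big|^2\Big\}\le C\|\mathbf F\|_F^2 .$$

This yields the variance bound. In particular, $\|\mathcal E\|_F=O_p(n^{-1/2}m^{2a+1})=O_p(k^{3/2-s})=o_p(1)$.

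The averages defining $\hat\kappa_j$ and $\hat v_{jj}$ have relative bias $O_p(m^{\alpha/2}\delta)$. Their stochastic errors are $O_p\{(m/n)^{1/2}\}$ uniformly in $j\le m$. Hence all $\hat\kappa_j/\kappa_j$ and $\hat v_{ij}/v_{ij}$ are uniformly $1+O_p(m^\alpha\delta)$. Since $\|G\|_F+\|A\|_F\le Cm^{1/2}$, estimating the denominators costs $O_p(\theta)$.

Finally, $j^\zeta\mathbb P_n(YZ_{j1})/\kappa_j$ has bias $O(j^a\delta_j)$ and standard deviation $O(j^an^{-1/2})$. Together with $\|b\|\le C$, this gives the claim for $\hat b$. ∎

By A5 and Lemma 1, we may assume that $\hat G$, $\hat G^{-1}$, $\hat A$ and $\hat b$ have bounded norms. Then $\max_i|y_i|\le C$ and $\sum_iw_i^2\le C$.

Let $\nu$ be the distribution of $q(U)$, and let $\hat\nu$ put mass $w_i^2$ at $y_i$. Denote their Fourier transforms by $\varphi$ and $\hat\varphi$. Extend $B(y)=\beta\{\cdot,q^{-1}(y)\}$ to a map on $\mathbb R$ with bounded support and bounded $C^s$ norm.

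**Lemma 2.** *We have*

$$\int_{-k}^k\frac{|\hat\varphi-\varphi|^2}{1+\omega^2}\,d\omega=O_p(k^{-2s}),\qquad\sum_i\|\gamma_i-w_iB(y_i)\|^2=O_p(k^{-2s}).$$

*Proof.* By A4–A5, the map $\Phi\mapsto(g_j(\Phi))$ is bounded from $L^2(\mathbb R)$ to $\ell^2$. Interpolation with A5 gives

$$\sum_jj^{2p}|g_j(\Phi)|^2\le C\|\Phi\|^2_{H^p},\qquad0\le p\le r.\tag{S.2}$$

Let $e_\omega(y)=\chi(y)e^{{\rm i}\omega y}$, where $\chi$ is a smooth compactly supported function equal to one on $[-L,L]$. Let $g_\omega\in\mathbb C^m$ contain the first $m$ coefficients of $e_\omega\circ q=e^{{\rm i}\omega q}$. Its derivative $\dot g_\omega$ contains those of ${\rm i}qe^{{\rm i}\omega q}$.

Write $\bar\omega=1+|\omega|$ and restrict to $|\omega|\le k$. By (S.2), both vectors are bounded, and $\|Dg_\omega\|+\|D\dot g_\omega\|\le C\bar\omega^a$. The omitted coefficients have norm at most $C(k/m)^r\le Cn^{-1/2}$. Hence $G\dot g_\omega-{\rm i}Ag_\omega$, $b-Gg_0$ and $b^{\rm T}g_\omega-\varphi(\omega)$ are all $O(n^{-1/2})$.

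Define

$$\rho_\omega=\hat G\dot g_\omega-{\rm i}\hat Ag_\omega,\qquad\rho^0=\hat b-\hat Gg_0,\qquad\eta_\omega=\mathcal E_G\dot g_\omega-{\rm i}\mathcal E_Ag_\omega .$$

Lemma 1 gives $E\|\mathcal Eg\|^2\le Cn^{-1}m^{2a+1}\|Dg\|^2$ for fixed $g$. Therefore

$$\|\rho^0\|+\sup_\omega\|\rho_\omega-\eta_\omega\|=O_p(\theta),\qquad E\|\eta_\omega\|^2\le Ck^{3/2-2s}(\bar\omega/k)^{2a}\le Ck^{-2s}\bar\omega^{3/2}.\tag{S.3}$$

The vector $\hat g_\omega=\sum_ie^{{\rm i}\omega y_i}w_iz_i$ solves $\hat G\,d\hat g_\omega/d\omega={\rm i}\hat A\hat g_\omega$ with $\hat G\hat g_0=\hat b$. Also $\hat\varphi(\omega)=\hat b^{\rm T}\hat g_\omega$. The flow of this equation preserves the $\hat G$-norm, so

$$\|\hat g_\omega-g_\omega\|\le CR(\omega),\qquad R(\omega)=\|\rho^0\|+\Big|\int_0^\omega\|\rho_\tau\|d\tau\Big|.\tag{S.4}$$

By (S.3) and the Cauchy–Schwarz inequality, $\sup_\omega R(\omega)^2/\bar\omega=O_p(k^{5/2-2s})$. This is $O_p(\theta)$ because $s\ge3$.

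*First claim.* The derivative of $\hat g_{\omega-\tau}^{\rm T}\hat Gg_\tau$ in $\tau$ is $\hat g_{\omega-\tau}^{\rm T}\rho_\tau$. Integration gives

$$\hat\varphi(\omega)=\hat b^{\rm T}g_\omega+\hat g_\omega^{\rm T}\rho^0-\int_0^\omega\hat g_{\omega-\tau}^{\rm T}\rho_\tau\,d\tau .$$

Replacing $\hat g$ by $g$ in the integral costs at most $CR(\omega)^2$. Thus, uniformly in $\omega$,

$$\hat\varphi(\omega)-\varphi(\omega)=-\int_0^\omega g_{\omega-\tau}^{\rm T}\eta_\tau\,d\tau+\bar\omega\,O_p(\theta).\tag{S.5}$$

The remainder contributes $O_p(k\theta^2)=O_p(k^{-2s})$ to the claimed integral.

The main term pairs $\mathcal E_A$ with $\mathbf F_\omega=\int_0^\omega g_{\omega-\tau}g_\tau^{\rm T}d\tau$. The Fourier transform of $\chi$ decreases rapidly, so for $|\tau|,|\tau'|\le|\omega|$,

$$|\langle e_\tau,e_{\tau'}\rangle_{H^a}|\le C\bar\omega^{2a}(1+|\tau-\tau'|)^{-2}.$$

Applying (S.2) in each tensor factor gives

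$$\|D\mathbf F_\omega D\|_F^2\le C\Big\|\int_0^\omega e_{\omega-\tau}\otimes e_\tau\,d\tau\Big\|^2_{H^a\otimes H^a}\le C\bar\omega^{4a+1}.$$

The same holds for the matrix paired with $\mathcal E_G$, with ${\rm i}y\chi(y)$ replacing $\chi(y)$ in the second factor. By Lemma 1, the main term of (S.5) contributes at most $Cn^{-1}\int_{-k}^k\bar\omega^{4a-1}d\omega\le Ck^{-2s}$ in expectation.

*Second claim.* Put $B_k=K_k*B$, so that $\sup_y\|B_k(y)-B(y)\|\le Ck^{-s}$. Write $B_k(y)=\int_{-k}^k\Xi(\omega)e^{{\rm i}\omega y}d\omega$. Plancherel's identity and $s\ge3$ give $\int\|\Xi(\omega)\|\bar\omega^2d\omega\le C$. Hence (S.3) implies $\int\|\Xi(\omega)\|R(\omega)d\omega=O_p(k^{-s})$.

Consider the following four elements of $(L^2[0,1])^m$:

$$(j^{-\zeta}\tilde\phi_j)_{j\le m},\qquad(j^{-\zeta}\phi_j)_{j\le m},\qquad\int g_\omega\Xi(\omega)d\omega,\qquad\int\hat g_\omega\Xi(\omega)d\omega .$$

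The first two differ by $O_p(\delta)$. The middle two are the first $m$ coefficients of $B\circ q$ and $B_k\circ q$, so they differ by $O(k^{-s})$ by A5. The last two differ by $O_p(k^{-s})$ by (S.4). The bounded map $g\mapsto(z_i^{\rm T}\hat Gg)_i$ sends the first element to $(\gamma_i)$ and the last to $(w_iB_k(y_i))$. Since $\sum_iw_i^2\le C$, the claim follows. ∎

**Completion of the proof.** Let $f$ and $F$ be the density and distribution function of $\nu$. Let $\mathcal I$ be the image under $q$ of a fixed compact interval in $(0,1)$ whose interior contains $\mathscr A$. Near $\mathcal I$, the function $F$ has bounded $C^s$ norm and $1/L\le f\le L$.

Let $\mathcal K$ be any Schwartz function with Fourier transform supported in $[-1,1]$, and put $\mathcal K_k(y)=k\mathcal K(ky)$. Lemma 2 gives

$$\|\mathcal K_k*(\hat\nu-\nu)\|_2=O_p(k^{1-s}),\qquad\|\mathcal K_k*(\hat\nu-\nu)\|_\infty=O_p(k^{3/2-s}).\tag{S.6}$$

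Taking $\mathcal K=K$ shows that $1/(2L)\le\hat f\le2L$ on $\mathcal I$ with probability tending to one. Taking $\mathcal K\ge1_{[-1,1]}$ shows that

$$\sup_y\hat\nu([y,y+1/k])=O_p(1/k).\tag{S.7}$$

By Lemma 2, $K_k*(\hat\nu-\nu)=h+h'$ for a function $h$ with $\|h\|_2=O_p(k^{-s})$ and $\|h\|_\infty=o_p(1)$. Let $\chi_1$ be a fixed smooth cutoff equal to one within distance one of both supports. Integration by parts and the rapid decay of $K$ give, uniformly in $y$,

$$\hat F(y):=\int_{-\infty}^y\hat f=K_k*F(y)+\chi_1(y)h(y)+\int_{-\infty}^y(\chi_1-\chi_1')h+O_p(k^{-s}).$$

Hence $\|\hat F-F\|_\infty=o_p(1)$ and $\|\hat F-F\|_{L^2(\mathcal I)}=O_p(k^{-s})$. With probability tending to one, $\hat q$ maps $\mathscr A$ into $\mathcal I$ and inverts $\hat F$ there. The substitution $u=\hat F(y)$ yields $\|\hat q-q\|_{L^2(\mathscr A)}=O_p(k^{-s})$.

Next,

$$\hat f(y)\{\hat B(y)-B(y)\}=\sum_iw_i\{\gamma_i-w_iB(y_i)\}K_k(y-y_i)+\int\{B(v)-B(y)\}K_k(y-v)\,d\hat\nu(v).$$

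The first term has $L^2$ norm $O_p(k^{-s})$ by the Cauchy–Schwarz inequality, (S.7) and Lemma 2. In the second, expand $B$ around $y$ to order $s-1$. The remainder is $O_p(k^{-s})$ by (S.7).

For $1\le p<s$, the term of order $p$ is $k^{-p}B^{(p)}(y)(\mathcal K_k*\hat\nu)(y)/p!$, with $\mathcal K(x)=(-x)^pK(x)$. All moments of this $\mathcal K$ vanish, so $\mathcal K_k*\nu=O(k^{1-s})$ on $\mathcal I$. By (S.6), the term has $L^2(\mathcal I)$ norm $O_p(k^{-s})$.

Thus $\|\hat B-B\|_{L^2(\mathcal I)}=O_p(k^{-s})$. Finally,

$$\hat\beta-\beta=(\hat B-B)\circ\hat q+(B\circ\hat q-B\circ q).$$

Both terms are $O_p(k^{-s})$ in $L^2(\Omega)$, and $k^{-2s}\asymp r_n$. ∎

### S4. Proof of Theorem 3(2)

We perturb the density of $q(U)$ on small cells. On each cell we also rotate the slope coefficients so that their first two moments stay unchanged.

**Step 1: Curves and basis.** Let $\phi_1=1,\phi_2,\dots$ be the cosine basis. Take $\mu=0$ and $\kappa_j=\kappa j^{-\alpha}$ for a small constant $\kappa$. Let $\xi_1$ be Gaussian, let the other scores be centred uniform variables, and let the errors be standard normal, all independent. Then A1 and A3 hold.

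We use the spline wavelets of degree $d=r+1$ on $[0,1]$ constructed by Dahmen, Kunoth and Urban (1999). Order them by level, and change basis within the coarsest level so that $\Psi_1=1$. They have the following properties.

- They form a basis of $H^p[0,1]$ with $\|\sum_jg_j\Psi_j\|_{H^p}^2\asymp\sum_jj^{2p}g_j^2$, for $p=0$ and $p=r$.
- A function of level $\ell$ has $j\asymp2^\ell$ and is a $C^r$ spline of degree $d$ with knots in $2^{-\ell}\mathbb Z$. It satisfies $\|\Psi_j^{(p)}\|_\infty\le Cj^{p+1/2}$ for $p\le r$.
- An interval of length $2^{-\ell}$ meets at most $C$ supports of level $\ell$.

**Step 2: A unitary map that fixes polynomials.** Fix an integer $d_0\ge s+2a$. Let $\mathcal P$ be the polynomials of degree at most $d_1=dd_0$. Choose a $(d_1+2)$-dimensional subspace of $C_c^\infty(0,1)$ orthogonal to all polynomials of degree at most $2d_1$. Let $\mathbb S$ be its $L^2$ unit sphere.

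For $w\in\mathbb S$ and small $\eta>0$, put $f=1+\eta w$ and $h=(\sqrt f-1)/\eta$. Let $R_h$ be the identity minus twice the projection onto $h\mathcal P$, and define $R_w$ likewise. Set

$$J_w=f^{-1/2}R_hR_w .$$

This map is unitary from $L^2(dv)$ onto $L^2(f\,dv)$. For $P\in\mathcal P$, we have $P\perp w\mathcal P$ and $(\sqrt f+1)P\perp(\sqrt f-1)\mathcal P$. Hence $R_wP=P$ and $R_hP=\sqrt fP$. Thus $J_w$ fixes $\mathcal P$ pointwise.

Uniformly on the compact set $\mathbb S$, we have $h=w/2+O(\eta)$ in $C^r$. So $J_w^{\pm1}-I$ has norm $O(\eta)$ on $H^p$ and on $C^p$, for $p\le r$. Every function in its range vanishes near the endpoints.

Let $k$ be a large power of two, put $\eta=k^{1-s}$, and divide $[0,1]$ into $k$ equal cells. Transfer $f$ and $J_w$ to each cell $\mathcal C$ by an affine change of variable. Subtracting a Taylor polynomial, which $J_w$ fixes, gives

$$\big\|\{(J_w^{\pm1}-I)g\}^{(p)}\big\|\le C\eta\,\|g^{(p)}\|,\qquad0\le p\le r,\tag{S.8}$$

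in both $L^2(\mathcal C)$ and $L^\infty(\mathcal C)$.

Call $j$ low if its level satisfies $2^\ell\le k$, and high otherwise. Low functions are polynomials of degree at most $d$ on each cell. Let $\mathcal H$ be the set of high indices whose supports meet $\mathcal C$. Then

$$\sum_{j\in\mathcal H}j^{-x}\le C_xk^{-x}\qquad(x>1).\tag{S.9}$$

Write $[\,\cdot\,]$ for the value at $w$ minus the value at $-w$. On $\mathcal C$, define

$$\Theta_{ij}=(ij)^{-\zeta}\big[f\,(J_w\Psi_i)(J_w\Psi_j)\big].$$

Unitarity and (S.8) give

$$\int_{\mathcal C}\Theta_{ij}=0,\qquad\|\Theta_{ij}\|_{L^1(\mathcal C)}\le C\eta(ij)^{-\zeta}.\tag{S.10}$$

The moments of orders $0,\dots,d_1$ of $\sum_{j\in\mathcal H}\kappa_j\Theta_{jj}$ define a continuous odd map from $\mathbb S$ to $\mathbb R^{d_1+1}$. By the Borsuk–Ulam theorem, some $w=w_{\mathcal C}$ satisfies

$$\sum_{j\in\mathcal H}\kappa_j\Theta_{jj}\perp\mathcal P.\tag{S.11}$$

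**Step 3: The hypotheses.** For $\sigma\in\{\pm1\}^k$, define $f_\sigma$ and $J_\sigma$ by using $\sigma_{\mathcal C}w_{\mathcal C}$ on each cell. Let $q_\sigma$ be the quantile function of the density $f_\sigma$, and set

$$c=q_\sigma,\qquad\beta_j=j^{-\zeta}(J_\sigma\Psi_j)\circ q_\sigma .$$

With $\Gamma(v)=v+\sum_{j\ge2}\xi_jj^{-\zeta}\Psi_j(v)$, this means

$$Q_Y(u\mid X)=\xi_1+(J_\sigma\Gamma)\{q_\sigma(u)\}.$$

By (S.8), $\|(J_\sigma\Psi_j)^{(p)}\|_\infty\le Cj^{p+1/2}$. Thus $(J_\sigma\Gamma)'\ge1-C\sqrt\kappa>0$, and the quantiles do not cross. The densities $f_\sigma$ are bounded in $C^{s-1}$ and close to one, and $\sum_jj^{2s+1-2\zeta}<\infty$. Hence A4 holds.

Unitarity gives $\|\sum_jg_j\psi_j\|=\|\sum_jg_j\Psi_j\|$. The coefficients of $\Phi\circ q_\sigma$ are the wavelet coefficients of $J_\sigma^{-1}\Phi$, whose $H^r$ norm is at most $C\|\Phi\|_{H^r}$ by (S.8). Hence A5 holds, and all hypotheses belong to $\mathcal F$ when $L$ is large.

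**Step 4: Neighbouring hypotheses.** Let $\sigma$ and $\sigma'$ differ on one cell $\mathcal C$. We show that the distributions of one observation satisfy

$$\chi^2(P_{\sigma'},P_\sigma)\le Ck^{-2s-4a}.\tag{S.12}$$

Condition on the times. Let $\Lambda$ be the nondegenerate Gaussian density of $(\xi_1,\xi_1+\varepsilon_1,\dots,\xi_1+\varepsilon_N)$, and put $S=(\sum_{j\ge2}\xi_j\phi_j(T_l))_{l\le N}$. The density of $(Y,W_1,\dots,W_N)$ at $(y,x)$ is

$$p_\sigma(y,x)=E\int_0^1\lambda\{J_\sigma\Gamma(v),S\}f_\sigma(v)\,dv,\qquad\lambda(z,S)=\Lambda(y-z,x-S).$$

Put $\Lambda_\pm(y,x)=e^{\pm C(1+|y|+|x|)}\Lambda(y,x)$ for a large $C$. At points within a fixed distance of $(y,x)$, the density $\Lambda$ is at least $\Lambda_-(y,x)$, and its derivatives of order at most $d_0+2$ are bounded by $\Lambda_+(y,x)$.

Write $O^*(\Delta)$ for a quantity bounded by $C\Delta\,E\Lambda_+(y,x-S)$. Since $J_\sigma\Gamma$ is bounded, $p_\sigma\ge E\Lambda_-(y,x-S)$. By the Cauchy–Schwarz inequality, $p_\sigma-p_{\sigma'}=O^*(\Delta)$ implies

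$$\chi^2\le C\Delta^2\int\Lambda_+^2/\Lambda_-\le C\Delta^2 .$$

It therefore suffices to obtain $\Delta=k^{-s-2a}$.

On $\mathcal C$, write $\Gamma=P+e$, where $e=\sum_{j\in\mathcal H}\xi_jj^{-\zeta}\Psi_j$. The polynomial $P$ has degree at most $d$, has bounded derivative, and involves only low scores. We have $J_w\Gamma=P+J_we$, and (S.9) gives $\|e\|_\infty\le Ck^{1/2-\zeta-\alpha/2}$.

Up to sign, $p_\sigma-p_{\sigma'}=E\int_{\mathcal C}[\lambda(P+J_we,S)f]$. Expand in $J_we$ to third order. For $p\le2$, a Taylor expansion in $P(v)-P(v_0)=O(1/k)$, with $v_0\in\mathcal C$, shows that

$$v\mapsto\partial_z^p\lambda\{P(v),S\}\ \text{ is within }Ck^{-d_0}\Lambda_+(y,x-S)\text{ of an element of }\mathcal P.\tag{S.13}$$

*Orders zero and one.* For $P_1\in\mathcal P$, we have $\int_{\mathcal C}P_1f=\int_{\mathcal C}P_1$ and $\int_{\mathcal C}P_1(J_we)f=\int_{\mathcal C}P_1e$. Neither depends on $w$. By (S.13), these orders contribute $O^*(k^{-d_0})$.

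*Order two.* This term is

$$\tfrac12\sum_{i,j\in\mathcal H}E(\xi_i\xi_j\Phi_{ij}),\qquad\Phi_{ij}=\int_{\mathcal C}\partial_z^2\lambda\{P(v),S\}\Theta_{ij}(v)\,dv .$$

Split $\xi_i\xi_j$ into $\kappa_j1\{i=j\}$ and its centred part. The first part contributes $O^*(k^{-d_0})$ by (S.11) and (S.13).

By (S.10), we may subtract $\partial_z^2\lambda\{P(v_0),S\}$ inside $\Phi_{ij}$. The scores $\xi_i,\xi_j$ enter $\Phi_{ij}$ only through $S$. Its second derivatives in those scores are therefore bounded by $C\eta k^{-1}(ij)^{-\zeta}\Lambda_+(y,x-S)$ throughout their range.

Conditionally on the other scores, independence and symmetry give

$$|E(\xi_i\xi_j\Phi)|\le\kappa_i\kappa_j\sup|\partial_i\partial_j\Phi|\quad(i\ne j),\qquad|E\{(\xi_j^2-\kappa_j)\Phi\}|\le C\kappa_j^2\sup|\partial_j^2\Phi| .$$

By (S.9), the centred part is

$$O^*\Big\{\eta k^{-1}\Big(\sum_{j\in\mathcal H}j^{-a}\Big)^2\Big\}=O^*(k^{-s-2a}).$$

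*Order three.* By (S.8), the function multiplying $\xi_i\xi_j\xi_{j'}\,\partial_z^3\lambda(P,S)$ has $L^1(\mathcal C)$ norm at most $C\eta k^{-1}(ijj')^{1/2-\zeta}$. One of the three scores occurs an odd number of times. By symmetry, we may subtract from $\partial_z^3\lambda$ its value when that score is zero, which gains a factor $Ck^{-\alpha/2}$. By (S.9), the total is $O^*(k^{-s+3/2-3\zeta-2\alpha})$.

*Remainder.* The Taylor remainder at an increment $z$ is $O(z^4)\Lambda_+$, and its derivative is $O(|z|^3)\Lambda_+$. By (S.8), its contribution is

$$O^*\big(\eta k^{-1}k^{2-4\zeta-2\alpha}\big)=O^*(k^{-s+2-4\zeta-2\alpha}).$$

Since $d_0\ge s+2a$ and $\zeta>4$, every contribution is $O^*(k^{-s-2a})$. The constants do not depend on the times, so (S.12) follows.

**Step 5: Conclusion.** Choose $k\asymp n^{1/(2s+4a)}$ so that the bound in (S.12) is at most $1/(2n)$. Neighbouring $n$-sample distributions then have $\chi^2$ divergence at most one.

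Vary only the $k'\asymp k$ signs whose cells lie in $\mathscr A$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of these signs makes at least $c_1k'$ errors in expectation under some $\sigma$, for an absolute $c_1>0$. It therefore makes at least $c_1k'/2$ errors with probability at least $c_1/2$.

On a cell with left endpoint $v_0$, the function $q_\sigma$ depends only on $\sigma_{\mathcal C}$, and

$$q_\sigma(u)=u-\sigma_{\mathcal C}\,\eta k^{-1}\int_0^{k(u-v_0)}w_{\mathcal C}+O(\eta^2/k).$$

By compactness of $\mathbb S$, the two versions have squared $L^2(\mathcal C)$ distance at least $c_2k^{-2s-1}$. Given an estimator of $q$, choose the nearer version on each cell. The preceding paragraph shows that, for some $\sigma$, its squared error is at least $c_3k^{-2s}$ with probability at least $c_1/2$.

Finally, expand the identity function as $v=\sum_jg_j\Psi_j(v)$. Since $r\ge\zeta$, the function $h_0=\sum_jj^\zeta g_j\phi_j$ lies in $L^2$. Because $J_\sigma$ fixes $v$, we have $q_\sigma(u)=\langle h_0,\beta(\cdot,u)\rangle$ under every hypothesis. An estimator $\bar\beta$ thus yields an estimator of $q$ with error at most $\|h_0\|\,\|\bar\beta-\beta\|_{L^2(\Omega)}$. Since $k^{-2s}\asymp r_n$, the proof is complete. ∎

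## References

Anandkumar, A., R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky (2014). Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research 15*, 2773–2832.

Cardot, H., C. Crambes, and P. Sarda (2005). Quantile regression when the covariates are functions. *Journal of Nonparametric Statistics 17*, 841–856.

Chaganty, A. T. and P. Liang (2013). Spectral experts for estimating mixtures of linear regressions. In *Proceedings of the 30th International Conference on Machine Learning*.

Dahmen, W., A. Kunoth, and K. Urban (1999). Biorthogonal spline wavelets on the interval: stability and moment conditions. *Applied and Computational Harmonic Analysis 6*, 132–196.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics 19*, 1257–1272.

Golub, G. H. and J. H. Welsch (1969). Calculation of Gauss quadrature rules. *Mathematics of Computation 23*, 221–230.

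Hausman, J., H. Liu, Y. Luo, and C. Palmer (2021). Errors in the dependent variable of quantile regression models. *Econometrica 89*, 849–873.

Hu, B., X. Hu, H. Liu, J. You, and J. Cao (2024). Simultaneous functional quantile regression. *Statistica Sinica*. doi:10.5705/ss.202021.0248.

Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica 76*, 195–216.

Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics 40*, 3108–3136.

Li, M., K. Wang, A. Maity, and A.-M. Staicu (2022). Inference in functional linear quantile regression. *Journal of Multivariate Analysis 190*, 104985.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Wei, Y. and R. J. Carroll (2009). Quantile regression with measurement error. *Journal of the American Statistical Association 104*, 1129–1143.

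Yan, S. and F. Yao (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yao, F., H.-G. Müller, and J.-L. Wang (2005). Functional linear regression analysis for longitudinal data. *The Annals of Statistics 33*, 2873–2903.

Zhou, X., T. Lai, and L. Kong. Functional linear operator quantile regression for sparse longitudinal data. *Statistica Sinica*. doi:10.5705/ss.202023.0415.
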